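# M-STATIONARITY IN ELECTRICITY MARKETS WITH THERMAL LOSSES AND PRODUCTION BOUNDS: A LEAST SQUARES PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Červinka and Marechal derived M-stationarity conditions, under a calmness assumption, for the variational equilibria of an electricity market with thermal losses and production bounds. We give a short self-contained proof of their theorem. All multipliers of a producer are read off from the residual of a single least squares problem. The argument is the projection proof of Farkas' lemma, which turns out not to need convexity. The calmness assumption may be imposed either with or without the bounds on the bids.

**Mathematics Subject Classification.** 91B26, 90C30, 90C33, 49J53.

**Keywords.** Electricity market, complementarity constraints, M-stationarity, calmness, Farkas' lemma.

## 1. Introduction

In a deregulated electricity market, producers submit bids and an Independent System Operator (ISO) dispatches production at least cost. When the ISO's problem is replaced by its KKT system, each producer faces a mathematical program with complementarity constraints (MPCC). M-stationarity conditions for such a market were studied in [7]. For networks with thermal losses and bounds on production and transmission, they are the main result of Aussel, Červinka and Marechal ([1], Thm. 3.2).

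The proof in [1] inserts the market data into a theorem of Outrata [11], which rests on [10, 13] and on the calculus of limiting normal cones. The shorter derivations of M-stationarity in [4, 12] still use that calculus. We know of two elementary routes. Penalty arguments, as in Kanzow and Schwartz [9], solve a sequence of auxiliary problems and must then control a sequence of multipliers; see [8] for recent bounds of this kind. Harder [5] applies Farkas' lemma to each of the $2^m$ branches defined by $m$ biactive constraints. He then merges the resulting multipliers by a max–min lemma on their convex hull.

Our purpose is to show that the *proof* of Farkas' lemma can be run once, on all branches together. We project one point onto a closed nonconvex cone, and the residual is the required multiplier. No multiplier has to be bounded, passed to a limit or combined with another one. Apart from differential calculus, the only outside fact used is that finitely generated cones are closed.

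The projection proof of the convex Farkas lemma is classical; see Dax [3] for a least squares treatment. The work closest to ours is that of Benko and Gfrerer [2], who obtain M-multipliers from an auxiliary quadratic program with disjunctive constraints. Unboundedness of that program has to be excluded, whereas our objective is a sum of squares. The passage from calmness to the linearized problem is standard, *cf.* [6]. Our contribution is the way these ideas are joined in the proof of Proposition 3.1, together with Lemma 3.4.

That lemma concerns a point of formulation. The multifunction assumed calm in [1] does not contain the bounds on the bids, while general multiplier rules need a qualification condition for the whole constraint system (see Example 3.5). We prove the theorem under either assumption.

Section 2 recalls the model. Section 3.1 proves the theorem when the multifunction contains the bid bounds. Section 3.2 supplies the one additional step needed when it does not, which is the form printed in [1].

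We use the following notions. The *Fréchet normal cone* $\widehat N_\Omega(\bar w)$ consists of the vectors $n$ with $\langle n,w-\bar w\rangle\le o(\|w-\bar w\|)$ for $w\in\Omega$. In particular, it contains $-\nabla\varphi(\bar w)$ whenever $\bar w$ minimizes a differentiable function $\varphi$ over $\Omega$. The *limiting normal cone* $N_\Omega(\bar w)$ consists of the limits of Fréchet normals at points of $\Omega$ tending to $\bar w$. The *coderivative* of a multifunction $S$ is
$$D^*S(\bar u,\bar w)(v):=\{u^*\mid (u^*,-v)\in N_{\operatorname{Gph}S}(\bar u,\bar w)\}.$$
Finally, $S$ is *calm* at $(0,\bar w)\in\operatorname{Gph}S$ if there is $\kappa\ge0$ such that $\operatorname{dist}(w,S(0))\le\kappa\|p\|$ for all $(p,w)\in\operatorname{Gph}S$ near $(0,\bar w)$.

## 2. The market with transmission losses and production bounds

### 2.1. Model and notation

The network has $N$ nodes and $M$ lines. Its incidence matrix is $\Delta=(\delta_{je})$, where $\delta_{je}$ is $1$ if line $e$ enters node $j$, $-1$ if it leaves $j$, and $0$ otherwise. Node $j$ has a demand $D_j$ and one producer, with output $q_j\in[0,\overline Q_j]$ and true cost $A_jq_j+B_jq_j^2$. This producer bids the cost $a_jq_j+b_jq_j^2$, with $(a_j,b_j)$ in a product $\mathcal A_j\times\mathcal B_j$ of closed intervals and $\mathcal B_j\subset\mathbb R_+$.

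Line $e$ carries a flow $t_e\in[\underline T_e,\overline T_e]$ and has a loss coefficient $L_e\ge0$. The losses charged to the nodes form the vector $L(t)$ with entries $\frac12\sum_e|\delta_{je}|L_et_e^2$. With $y:=(q,t)$, the ISO minimizes $\sum_j(a_jq_j+b_jq_j^2)$ subject to
$$H(y):=\big(-q,\ \ q-\overline Q,\ \ -q-\Delta t+L(t)+D,\ \ \underline T-t,\ \ t-\overline T\big)\le0 .$$

### 2.2. Variational equilibria

Let $\xi=(\mu,\bar\mu,\lambda,\beta,\bar\beta)\in\mathbb R^s$, $s=3N+2M$, be the multipliers of these five groups of constraints. Put $z:=(y,\xi)$ and $\ell:=\sum_j(a_jq_j+b_jq_j^2)+\xi^\top H(y)$. The KKT system of the ISO is
$$0\in F(a,b,z)+Q(z),\qquad F:=(\nabla_y\ell,\,-H(y)),\qquad Q(z):=\{0\}\times N_{\mathbb R^s_+}(\xi).\tag{2.1}$$
Written out, $\nabla_y\ell=0$ says that for all nodes $j$ and lines $e$,
$$a_j+2b_jq_j=\lambda_j+\mu_j-\bar\mu_j,\tag{2.2}$$
$$\sum_j\lambda_j\big(\delta_{je}-|\delta_{je}|L_et_e\big)=\bar\beta_e-\beta_e.\tag{2.3}$$

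Fix a producer $i$ and the bids $(a^*_{-i},b^*_{-i})$ of the others. Write $x:=(a_i,b_i)$, and $F(x,z)$ for the resulting map. As in ([1], problem (3.1)), the producer is paid the nodal price $\lambda_i$ and solves
$$\min_{x,z}\ f_i:=(A_i-\lambda_i)q_i+B_iq_i^2\quad\text{s.t.}\quad 0\in F(x,z)+Q(z),\quad x\in\mathcal A_i\times\mathcal B_i.\tag{2.4}$$
A *variational equilibrium* is a point $(a^*,b^*,z^*)$ such that $(a_i^*,b_i^*,z^*)$ solves (2.4) for every $i$. The two multifunctions mentioned in the introduction are
$$\Psi_i(p):=\{(x,z)\mid p\in F(x,z)+Q(z)\},\qquad \Psi_i^{\rm ad}(p):=\{(x,z)\in\Psi_i(p)\mid x\in\mathcal A_i\times\mathcal B_i\}.$$

## 3. First order analysis by least squares

### 3.1. Explicit M-stationarity conditions

We begin with Farkas' lemma for a nonconvex cone.

**Proposition 3.1.** *Let $K\subset\mathbb R^n$ be a nonempty finite union of finitely generated convex cones, let $E$ be an $m\times n$ matrix and let $c\in\mathbb R^n$. Suppose that $c^\top d\ge0$ for all $d\in K$ with $Ed=0$. Then there are $\hat d\in K$ and $v\in\mathbb R^m$ such that*
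$$-(c+E^\top v)\in\widehat N_K(\hat d).$$

*Proof.* The set $\{(c^\top d,Ed)\mid d\in K\}$ is a finite union of finitely generated cones, so it is closed. By assumption it does not contain $(-1,0)$. Hence the squared distance
$$\varphi(d):=(1+c^\top d)^2+\|Ed\|^2$$
attains its minimum over $K$ at some $\hat d$, and $\varphi(\hat d)>0$. Put $\alpha:=1+c^\top\hat d$. Since $K$ is a cone, the derivative of $\sigma\mapsto\varphi(\sigma\hat d)$ vanishes at $\sigma=1$. This gives $\alpha(\alpha-1)+\|E\hat d\|^2=0$, that is, $\alpha=\varphi(\hat d)>0$. Now divide the inclusion
$$-\nabla\varphi(\hat d)=-2(\alpha c+E^\top E\hat d)\in\widehat N_K(\hat d)$$
by $2\alpha$ and take $v:=E\hat d/\alpha$. □

The next statement contains ([1], Thm. 3.2). We write $e_i$ for the unit vector corresponding to $q_i$, and put
$$\gamma_i:=A_i+2B_iq_i^*-\lambda_i^*,\qquad C_e:=L_e\sum_j\lambda_j^*|\delta_{je}|.$$

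**Theorem 3.2.** *For each $i=1,\dots,N$, let $(a_i^*,b_i^*,z^*)$ be a local solution of (2.4), and let $\Psi_i$ or $\Psi_i^{\rm ad}$ be calm at $(0,a_i^*,b_i^*,z^*)$. Then for each $i$ there are $v^i_q,v^i_\mu,v^i_{\bar\mu},v^i_\lambda\in\mathbb R^N$ and $v^i_t,v^i_\beta,v^i_{\bar\beta}\in\mathbb R^M$ such that*
$$
\begin{aligned}
0&\in (v^i_q)_i+N_{\mathcal A_i}(a_i^*),\\
0&\in 2q_i^*(v^i_q)_i+N_{\mathcal B_i}(b_i^*),\\
0&=\gamma_ie_i+2(\operatorname{diag}b^*)v^i_q+v^i_\mu-v^i_{\bar\mu}+v^i_\lambda,\\
0&=(\operatorname{diag}C)v^i_t+(\Delta-\nabla L(t^*))^\top v^i_\lambda+v^i_\beta-v^i_{\bar\beta},\\
0&\in -v^i_q+D^*N_{\mathbb R^N_+}(\mu^*,-q^*)(v^i_\mu),\\
0&\in v^i_q+D^*N_{\mathbb R^N_+}(\bar\mu^*,q^*-\overline Q)(v^i_{\bar\mu}),\\
0&\in -q_i^*e_i-v^i_q+(\nabla L(t^*)-\Delta)v^i_t+D^*N_{\mathbb R^N_+}\big(\lambda^*,-q^*-\Delta t^*+L(t^*)+D\big)(v^i_\lambda),\\
0&\in -v^i_t+D^*N_{\mathbb R^M_+}(\beta^*,\underline T-t^*)(v^i_\beta),\\
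0&\in v^i_t+D^*N_{\mathbb R^M_+}(\bar\beta^*,t^*-\overline T)(v^i_{\bar\beta}).
\end{aligned}\tag{3.1}
$$

*Proof.* Fix $i$. Introduce a slack variable $h$, and put $w:=(x,y,\xi,h)$,
$$G(w):=(\nabla_y\ell,\ h-H(y)),\qquad \Omega:=\mathcal A_i\times\mathcal B_i\times\mathbb R^{N+M}\times\Gamma,$$
where $\Gamma:=\operatorname{Gph}N_{\mathbb R^s_+}=\{(\xi,h)\mid\xi\ge0\ge h,\ \xi^\top h=0\}$. With $h^*:=H(y^*)$, the point $w^*$ locally minimizes $f_i$ subject to $w\in\Omega$ and $G(w)=0$.

The set $\Omega$ is a finite union of products of closed intervals. Near $w^*$ it therefore coincides with $w^*+K$, where $K$ is a finite union of cones generated by signed unit vectors. Put $c:=\nabla f_i(w^*)$ and $E:=\nabla G(w^*)$. Call $d\in K$ a *descent direction* if $Ed=0$ and $c^\top d<0$.

*Step 1: there is no descent direction.* Let $d$ be one. For small $\tau>0$ we have $w^*+\tau d\in\Omega$ and $p^\tau:=G(w^*+\tau d)=o(\tau)$. The $(x,z)$-part of $w^*+\tau d$ lies in $\Psi_i^{\rm ad}(p^\tau)\subset\Psi_i(p^\tau)$. By calmness it is within $o(\tau)$ of a solution $(x^\tau,z^\tau)$ of (2.1). With $h^\tau:=H(y^\tau)$ we obtain
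$$w^\tau=w^*+\tau d+o(\tau),\qquad G(w^\tau)=0,\qquad(\xi^\tau,h^\tau)\in\Gamma,\qquad f_i(w^\tau)<f_i(w^*).\tag{3.2}$$
If $\Psi_i^{\rm ad}$ is calm, the bid $x^\tau$ can be taken admissible, which contradicts optimality. If $\Psi_i$ is calm, the contradiction is given by Lemma 3.4 below.

*Step 2: the multipliers.* Proposition 3.1 now provides $\hat d\in K$ and $v=(v_y,v_\xi)$ with $n:=-(c+E^\top v)\in\widehat N_K(\hat d)$. As $K$ is a cone, $n\in\widehat N_\Omega(w^*+\tau\hat d)$ for all small $\tau>0$. Each block of $n$ is then a Fréchet normal to the corresponding factor of $\Omega$. Letting $\tau\downarrow0$, we see that it is a limiting normal to that factor at the corresponding block of $w^*$.

With $J:=\nabla H(y^*)$ and $W:=\nabla^2_{yy}\ell(w^*)=\operatorname{diag}(2b^*,C)$, the blocks of $-n$ are
$$a_i:\ (v_q)_i,\qquad b_i:\ 2q_i^*(v_q)_i,\qquad y:\ \gamma_ie_i+Wv_y-J^\top v_\xi,\qquad(\xi,h):\ (\nabla_\xi f_i+Jv_y,\ v_\xi).$$
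The first three give the first four lines of (3.1). In the last one,
$$\nabla_\xi f_i+Jv_y=\big(-v_q,\ \ v_q,\ \ -q_i^*e_i-v_q+(\nabla L(t^*)-\Delta)v_t,\ \ -v_t,\ \ v_t\big).$$
Regard $\Gamma$ as the product of five graphs, one for each group of constraints. The definition of the coderivative then gives the remaining five lines. □

**Remark 3.3.** Proposition 3.1 replaces the whole branch-and-merge argument of [5], in the same generality. Write an MPCC as $\min f(u)$ subject to $\Phi(u)\in Z$, with $Z$ a finite union of products of closed intervals. Let $u^*$ be a local solution and $T$ the tangent cone to $Z$ at $\Phi(u^*)$. The Guignard condition of [5] gives $\nabla f(u^*)^\top d\ge0$ whenever $\nabla\Phi(u^*)d\in T$. Take $K=\mathbb R^n\times T$, $c=(\nabla f(u^*),0)$ and $E=(\nabla\Phi(u^*),-I)$. As in Step 2, we obtain $v\in N_Z(\Phi(u^*))$ with $\nabla f(u^*)+\nabla\Phi(u^*)^\top v=0$, which is M-stationarity.

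### 3.2. The calmness condition without bid bounds

If only $\Psi_i$ is known to be calm, the bid $x^\tau$ in (3.2) may be inadmissible. We keep the notation above and complete Step 1 in this case.

**Lemma 3.4.** *If $w^*$ is a local solution and $\Psi_i$ is calm at $(0,x^*,z^*)$, then there is no descent direction.*

*Proof.* The bid $x$ does not occur in $f_i$, and it enters (2.1) only through the marginal value $a_i+2b_iq_i$ in (2.2). So (3.2) contradicts optimality once we find admissible bids, tending to $x^*$, with the same marginal value at $q_i^\tau$ as $x^\tau$.

Let $d=(\dot x,\dot y,\dot\xi,\dot h)$ be a descent direction and put $g:=\dot a_i+2q_i^*\dot b_i$. If $g\ne0$, the bids $x^*+\sigma\dot x$ with
$$\sigma:=\frac{a_i^\tau-a_i^*+2q_i^\tau(b_i^\tau-b_i^*)}{\dot a_i+2q_i^\tau\dot b_i}=\tau+o(\tau)$$
have the required properties.

Assume therefore that $g=0$. Then $Ed=0$ reads $W\dot y+J^\top\dot\xi=0$ and $\dot h=J\dot y$. Membership in $K$ means that $\dot x$ is tangent to $\mathcal A_i\times\mathcal B_i$ and that, for every $k$,
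$$\dot h_k=0\ \text{ if }\xi_k^*>0,\qquad\dot\xi_k=0\ \text{ if }h_k^*<0,\qquad0\le\dot\xi_k\perp\dot h_k\le0\ \text{ if }\xi_k^*=h_k^*=0.$$
Hence $\dot y^\top W\dot y=-\dot\xi^\top\dot h=0$. Since $W$ is diagonal and nonnegative, $W\dot y=0$, and so $J^\top\dot\xi=0$. Thus $w^*+\tau(0,0,\dot\xi,0)$ is feasible for small $\tau>0$, and optimality gives $\nabla_\xi f_i^\top\dot\xi\ge0$. Consequently
$$\gamma_i\dot q_i<0,\qquad W\dot y=0,\qquad(J\dot y)_k\le0\ \text{ if }h_k^*=0,\qquad(J\dot y)_k=0\ \text{ if }\xi_k^*>0.\tag{3.3}$$
Conversely, every $\dot y$ satisfying (3.3) defines a descent direction $(0,\dot y,0,J\dot y)$. As $\dot q_i\neq0$, (3.3) forces $b_i^*=\mu_i^*=\bar\mu_i^*=0$. We distinguish two cases.

(a) *The price $\lambda_i^*$ is zero.* Then $x^*=(0,0)$ by (2.2). Increase $\dot q_i$ by $|\dot q_i|/2$. This keeps the sign of $\dot q_i$ and lowers the entry of $J\dot y$ for the demand at node $i$, so (3.3) persists. Each of the three constraints at node $i$ now has $h_k^*<0$ or $(J\dot y)_k<0$. All three are therefore inactive at the points $w^\tau$ given by (3.2) for the new direction, and $\lambda_i^\tau=\mu_i^\tau=\bar\mu_i^\tau=0$. By (2.2), the marginal value of $x^\tau$ is zero. This is also the marginal value of the admissible bid $x^*$, a contradiction.

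(b) *The price $\lambda_i^*$ is positive.* Let $P:=\{j\mid\lambda_j^*>0\}$. If a line $e$ has an end in $P$, then $C_e\dot t_e=0$ gives $L_e\dot t_e=0$. If it has exactly one end in $P$, then even $\dot t_e=0$. Indeed, for $L_e=0$ equation (2.3) gives $\bar\beta^*_e\neq\beta^*_e$, so one flow bound has a positive multiplier and (3.3) applies.

Now set $\dot q_j$ to zero for $j\notin P$, and $\dot t_e$ to zero for every line with no end in $P$. Each entry of $J\dot y$ is unchanged or becomes zero, and $\dot q_i$ is unchanged, so (3.3) persists. Moreover, $b_j^*\dot q_j=0$ and $L_e\dot t_e=0$ for all $j$ and $e$. Along $y^*+\tau\dot y$, the map $\nabla_y\ell$ is therefore constant and $H$ is affine. For small $\tau>0$ the point $w^*+\tau(0,\dot y,0,J\dot y)$ is thus feasible and has a smaller value of $f_i$, a contradiction. □

We close with an example showing that the structure of the market is needed in Lemma 3.4, whichever method is used to produce the multipliers.

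**Example 3.5.** Minimize $z$ subject to $x-z^3=0$ and $x\in[0,1]$. The solution is $(0,0)$. The multifunction $p\mapsto\{(x,z)\in\mathbb R^2\mid x-z^3=p\}$ is calm there, since it suffices to shift $x$ by $-p$. Yet the multiplier equation $1-3z^2v=0$ has no solution at $z=0$. Thus, for a general smooth map $F$, a multiplier rule such as the one quoted in ([1], Prop. 3.1) requires the constraint on $x$ to be part of the calm multifunction. Lemma 3.4 shows that for the electricity market it can be left out. △
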